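# A Zero–Half–One Law for the Adaptive Threshold Rule in Distance Correlation Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive threshold rule of Lu et al. (2020) for semi-competing risks data sorts features by distance correlation with a survival score, adds up their ranks one at a time, and stops when the distance correlation of the sum fails to increase. We determine what it selects when $p\to\infty$, $\log p=o(n)$, a fixed number $q$ of features have local effects, and the others are noise, independent or arranged in bounded symmetric blocks. If $q=0$, the selected size converges to a geometric law with mean two. Otherwise, apart from boundary cases, the probability of exact recovery tends to $0$, $1/2$ or $1$. When the effects share a shape and two have opposite signs, an active feature is missed even far above the detection boundary. Sharp thresholds are found in an explicit model with equal effects. There, for large $q$, the rule needs four times the optimal sample size, a rank version of the rule of Kong et al. (2015) needs twice, and a calibrated threshold comes arbitrarily close to the optimum.

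*Keywords:* Adaptive threshold; Distance correlation; Feature screening; Semi-competing risks data; Spurious correlation.

## 1. Introduction

Marginal screening (Fan and Lv, 2008) sorts a large number of features by a measure of dependence and retains those at the top. Distance correlation (Székely et al., 2007) is a popular measure because it requires no regression model (Li et al., 2012). The user must still decide where to cut the list. Zhu et al. (2011) use auxiliary noise variables for this purpose, and Zhao and Li (2012) control a false positive rate.

A simpler idea needs no tuning. Kong et al. (2015) proved that adding or appending independent noise cannot raise a population distance covariance, and proposed to go down the list until the sample distance covariance drops. Lu et al. (2020) adapted this to semi-competing risks data. Their procedure, aJMDC-SIS, monitors the distance correlation between a running sum of covariate ranks and the estimated joint survival function. Their sure screening theorem concerns a threshold fixed in advance, and the adaptive rule is assessed by simulation.

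The population argument overlooks selection. The first noise feature to be offered is the most convincing of about $p$ candidates. We therefore ask for the limit law of the number of features that the rule keeps, and for the probability that it keeps the right ones. We know of no earlier answer for either rule.

The size of the largest spurious dependence has been studied. Fan et al. (2018) treat Pearson correlation. Drton et al. (2020) obtain Gumbel limits for maxima of degenerate rank statistics when $\log p$ is below a fractional power of $n$. A stopping rule also depends on how the leading noise features combine with each other and with the signal. We determine this to first order throughout the range $\log p=o(n)$. In the limit, every leading noise feature has the same dependence on the outcome, up to a fair random sign. These signs decide when the rule stops, much as knockoff signs do in Janson and Su (2016), although here no knockoffs are constructed.

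Section 2 defines the rules and states the general results, under the local alternatives and noise structure specified there. Section 3 computes sharp thresholds in an explicit model. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Three Threshold Rules

Let $T_1,T_2,C$ be the non-terminal, terminal and censoring times. The observed outcome $O$ consists of $Y=T_1\wedge T_2\wedge C$, $Z=T_2\wedge C$ and the two event indicators. The covariates $X_1,\dots,X_p$ have continuous survival functions $S_k$, so that $U_k=S_k(X_k)$ is uniform on $[0,1]$.

From $n$ independent subjects, compute the ranks $\hat U_{ik}=n^{-1}\#\{j:X_{jk}>X_{ik}\}$ and outcome scores $\hat W_i$. Lu et al. (2020) take $\hat W_i=\hat S(Y_i,Z_i)$, where $\hat S$ is the estimator of Lin and Ying (1993). Sort the features by decreasing $\hat\omega_k=\widehat{\mathrm{dcorr}}^2(\hat U_k,\hat W)$, breaking ties by index, and denote the sorted rank vectors by $\hat U_{(1)},\hat U_{(2)},\dots$. Sample distance covariances are the usual V-statistics.

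* The **sum rule** $\hat{\mathcal A}_{\rm sum}$ is aJMDC-SIS. It keeps the first $m$ features, where $m$ is the first index after which $\widehat{\mathrm{dcorr}}(\hat U_{(1)}+\dots+\hat U_{(m)},\hat W)$ fails to increase.
* The **vector rule** $\hat{\mathcal A}_{\rm vec}$ does the same with $\widehat{\mathrm{dcov}}\{(\hat U_{(1)},\dots,\hat U_{(m)}),\hat W\}$. It is the rule of Kong et al. (2015) applied to ranks.
* The **calibrated rule**, for a fixed $\kappa>1$, is
$$\hat{\mathcal A}_{\rm cal}=\{k:\ n\,\widehat{\mathrm{dcov}}^2(\hat U_k,\hat W)>8\kappa\pi^{-2}\hat\gamma\log p\}.$$
Here $\hat\gamma$ is the largest eigenvalue of $-(2n)^{-1}$ times the doubly centred matrix $(|\hat W_i-\hat W_j|)$.

### 2.2. Theoretical Properties

Put $\phi(u)=\sqrt2\cos\pi u$ and $\epsilon_n=(2\log p/n)^{1/2}$. Fix an outcome law $P_0$. Write $E_0$ for expectation when $O\sim P_0$ and the covariates displayed are independent uniforms, independent of $O$.

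**(A1)** $p\to\infty$ and $\log p=o(n)$. The active set is $\mathcal A=\{1,\dots,q\}$, with $q\ge0$ fixed.

**(A2)** The inactive covariates form blocks of bounded size, independent of each other and of $(U_{\mathcal A},O)$. Within a block, $(U_k)$ has the law of $(1-U_k)$, and $|E\phi(U_k)\phi(U_l)|\le\rho$ for $k\ne l$, where $\rho<1$ is fixed.

**(A3)** $(U_{\mathcal A},O)$ has density $L_n$ with respect to $du\otimes P_0$, and
$$\frac{L_n-1}{\tau_n}\to\sum_{k\le q}h_k(u_k,o)\quad\text{in }L^2,\qquad \tau_n\to0,\qquad \frac{\tau_n}{\epsilon_n}\to\theta\in(0,\infty].$$
Each $h_k$ integrates to zero in either argument. If $q=0$, we take $L_n=1$ and $\tau_n=\epsilon_n$.

**(A4)** The scores $\hat W_i\in[0,1]$ are computed from the outcomes alone, and $n^{-1}\sum_i|\hat W_i-W_i|\to0$ in probability. Here $W=w(O)\in[0,1]$ is a fixed function, nonconstant under $P_0$.

Assumption (A2) covers independent noise, and Gaussian blocks whose correlations stay away from $\pm1$. For an example of (A3), tilt the null law of $(U_{\mathcal A},T_1,T_2)$ by $1+\tau_n\sum_k\beta_kg(U_k)r(T_1,T_2)$, with $g,r$ bounded and centred, and censor independently. Then $h_k=\beta_kg(U_k)E_0(r\mid O)$. For the Lin–Ying score, truncated to $[0,1]$, (A4) is a consistency requirement with $W=S(Y,Z)$.

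Let $F$ be the distribution function of $W$ under $P_0$. The kernel $F(s\wedge t)-F(s)F(t)$ is positive on the interval where $0<F<1$ and vanishes elsewhere. By the Perron–Jentzsch theorem, its largest eigenvalue $\gamma$ on $L^2[0,1]$ is simple, with a unit eigenfunction $\chi\ge0$. The variable
$$\psi(W)=\gamma^{-1/2}\int_0^1\chi(t)\{I(W\le t)-F(t)\}\,dt$$
is bounded, with mean zero and variance one. For the uniform distribution, the eigenvalue is $\pi^{-2}$ and the corresponding function is $\phi$.

Define the *profiles*, in $L^2(\mathbb R\times[0,1])$,
$$H_k(s,t)=E_0\{h_k(U_k,O)\,I(U_k\le s,W\le t)\},\qquad N(s,t)=\frac{\sqrt{2\gamma}}{\pi}\sin(\pi s)\,\chi(t)\,I(0\le s\le1).$$
Thus $N$ is the profile of $h=\phi\psi$, and $\|N\|^2=\gamma/\pi^2$. Our last assumption removes invisible features and a boundary case.

**(A5)** For every $k\le q$, $H_k\ne0$ and $\theta\|H_k\|\ne\|N\|$.

Let $\Psi(w)=I(w\le\cdot)\in L^2[0,1]$, and write $\mathbb C_n(x,y)=n^{-1}\sum_i x_i\otimes(y_i-\bar y)$ for a sample covariance. Let $k_1,k_2,\dots$ be the inactive features in their sorted order.

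**Theorem 1.** *(Shape of the Leading Noise Features) Assume (A1)–(A4). For each fixed $l$, in probability,*
$$n\,\widehat{\mathrm{dcov}}^2(\hat U_{k_l},\hat W)/\log p\to8\gamma/\pi^2.$$
*There are random signs $s_1,s_2,\dots$, any fixed number of which converge in law to independent fair signs, with the following property. Fix $J\subseteq\mathcal A$ and $j\ge0$ with $m=|J|+j\ge1$, and a continuous map $\Phi$ from $[0,1]^m$ into a Hilbert space. Then*
$$\tau_n^{-1}\mathbb C_n\{\Phi(\hat U_J,\hat U_{k_1},\dots,\hat U_{k_j}),\Psi(\hat W)\}=E_0\{z\,\Phi(U_J,V_1,\dots,V_j)\otimes\Psi(W)\}+o_P(1)\tag{1}$$
*in norm. Here the $V_l$ are further independent uniforms, the signs are held fixed under $E_0$, and*
$$z=\sum_{k\in J}h_k(U_k,O)+\theta^{-1}\sum_{l\le j}s_l\,\phi(V_l)\psi(W).$$

So the $l$th noise feature acts like an active feature with profile $s_lN/\theta$. To apply this to the sum rule, let $(\mathsf MH)(s,t)=\int_0^1H(s-u,t)\,du$. Let $v_m=\mathrm{dcov}(\Sigma_m,\Sigma_m)$, where $\Sigma_m$ is a sum of $m$ independent uniforms, and put
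$$R(H,m)=\|\mathsf M^{m-1}H\|^2/v_m .$$
We show in the Appendix that, when $m$ features with total profile $H$ have been added, the squared criterion of the sum rule is asymptotically proportional to $R(H,m)$.

**Theorem 2.** *(False Discoveries) Under (A1)–(A5), for every $j\ge1$,*
$$\limsup_{n\to\infty}\Pr(|\hat{\mathcal A}_{\rm sum}\setminus\mathcal A|\ge j)\le2^{1-j}.$$
*If $q=0$, the bound is attained:*
$$\Pr(|\hat{\mathcal A}_{\rm sum}|=j)\to2^{-j},\qquad j=1,2,\dots,$$
*whereas $|\hat{\mathcal A}_{\rm vec}|\to\infty$ in probability.*

The geometric limit does not depend on the event times, the censoring or the growth rate of $p$. We next turn to recovery of the active set.

**Theorem 3.** *(Zero–Half–One Law) Assume (A1)–(A5), $q\ge1$ and $\|H_1\|>\dots>\|H_q\|$. Put $G_m=H_1+\dots+H_m$ and $\theta_0=\|N\|/\|H_q\|$.*

*(i) If $\theta<\theta_0$, or if $R(G_{m+1},m+1)<R(G_m,m)$ for some $m<q$, then $\Pr(\mathcal A\subseteq\hat{\mathcal A}_{\rm sum})\to0$.*

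*(ii) Suppose that $\theta>\theta_0$ and that $R(G_m,m)$ is strictly increasing for $m\le q$. Then $\Pr(\mathcal A\subseteq\hat{\mathcal A}_{\rm sum})\to1$. Each of the two equations $R(G_q\pm N/x,q+1)=R(G_q,q)$ has a unique positive root $x$. Calling these roots $\theta_1\le\theta_2$, we have*
$$\Pr(\hat{\mathcal A}_{\rm sum}=\mathcal A)\to\begin{cases}0,&\theta<\theta_1,\\ 1/2,&\theta_1<\theta<\theta_2,\\ 1,&\theta>\theta_2.\end{cases}$$

The second obstruction in (i) does not involve $\theta$, and it arises in ordinary regression models.

**Corollary 1.** *(Failure of Sure Screening) Assume (A1)–(A5) with $h_k=\beta_kh$ for a common $h$. If two of the $\beta_k$ have opposite signs, then $\Pr(\mathcal A\subseteq\hat{\mathcal A}_{\rm sum})\to0$, even if $\theta=\infty$.*

When $\theta=\infty$, all active features precede all inactive ones with probability tending to one. The failure is then due to the stopping rule alone. The calibrated rule avoids it.

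**Corollary 2.** *(Exact Recovery) Assume (A1)–(A4). If $q=0$, or if $\theta\|H_k\|>\sqrt\kappa\,\|N\|$ for every $k\le q$, then $\Pr(\hat{\mathcal A}_{\rm cal}=\mathcal A)\to1$.*

## 3. An Explicit Model

We now let each active feature have the dependence that noise imitates most easily:
$$L_n=1+\tau_n\psi(W)\sum_{k\le q}\phi(U_k).\tag{2}$$
Without censoring, for example, this is a tilt of the law of $(U_{\mathcal A},T_1,T_2)$. All the profiles equal $N$.

Let $U,U'$ be independent and uniform on $[0,1]^m$, and let $|\cdot|$ be the Euclidean norm. Define
$$a_m=R(N,m),\qquad b_m=\{(a_m/a_{m+1})^{1/2}-1\}^{-1},$$
$$e_m=-E\{\phi(U_1)\phi(U_1')\,|U-U'|\},\qquad d_m=e_{m+1}/(e_m-e_{m+1}).$$
The numbers $b_m$ and $d_m$ do not depend on the outcome law.

**Theorem 4.** *(Sharp Thresholds) Assume (A1)–(A4) in model (2), with $q\ge1$ and $\theta\neq1$. The probability of exact recovery has the following limits.*

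| Rule | Limit $0$ | Limit $1/2$ | Limit $1$ |
|---|---|---|---|
| Sum | $\theta<1$ | $1<\theta<b_q/q$ | $\theta>b_q/q$ |
| Vector | $\theta^2<d_q/q$ | | $\theta^2>d_q/q$ |
| Calibrated | $\theta^2<\kappa$ | | $\theta^2>\kappa$ |

*For every $q$ we have $b_q/q>1$ and $d_q/q>1$. Both ratios tend to $2$ as $q\to\infty$, and*
$$b_1=\big\{(\pi^2/6)^{1/2}(33/20)^{1/4}-1\big\}^{-1}\approx2.20 .$$
*If $\theta<1$ and the inactive covariates are independent, then for every procedure the probability of exact recovery, averaged over the $\binom pq$ positions of the active set, tends to zero.*

Since $\theta^2$ is the limit of $n\tau_n^2/(2\log p)$, it measures sample size in units of the least possible one. This unit is the analogue of the exact recovery boundary for sparse normal means (Butucea et al., 2018). For large $q$, the three rules need about $4$, $2$ and $\kappa$ units. With a single active feature, the sum rule succeeds with limiting probability exactly one half throughout the range from $1$ to about $4.86$ units.

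## 4. Summary and Discussion

Under our assumptions, the sum rule controls false discoveries because the leading noise features carry random signs. The same sensitivity to signs makes it discard active features with opposite effects. The vector rule is unaffected by signs, but under the global null it keeps unboundedly many features. The calibrated rule has neither defect.

Our results are first-order limits for fixed $q$ and local alternatives, away from the stated boundaries. They are governed by $\log p$ and may be approached slowly. The simulations of Lu et al. (2020) use fixed effects and mostly autoregressive covariates, and report much larger selected sets than Theorem 2 would suggest. Our theorems do not cover those designs, and we have not run simulations. The behaviour at the boundaries, and the growth rate of $|\hat{\mathcal A}_{\rm vec}|$ under the null, remain open.

## Appendix: Lemmas and Proofs of the Theorems

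Write $\mathbb P_n$ for a sample mean, $\|f\|^2=E_0f^2$ for scalar functions, and a superscript $0$ for centring under $E_0$.

We use the following representation (Lyons, 2013). If $\|\Phi(x)-\Phi(x')\|^2=|x-x'|$, then
$$\widehat{\mathrm{dcov}}^2(x,\hat W)=4\|\mathbb C_n\{\Phi(x),\Psi(\hat W)\}\|^2.\tag{A.1}$$
Such a Hilbert-valued $\Phi$ exists on every Euclidean space. On a bounded interval, we take $\Phi(x)=I(x\le\cdot)$.

The first lemma uses the martingale method of Maurey (1979).

**Lemma 1.** *Let $x_i,y_i$, $i\le n$, be vectors in Hilbert spaces with $\max_i\|x_i\|\le a$, $\sum_i y_i=0$ and $\sum_i\|y_i\|^2\le nb^2$. For a uniform random permutation $\sigma$ and $t>0$,*
$$\Pr\Big\{\Big\|\sum_i x_{\sigma(i)}\otimes y_i\Big\|>ab\sqrt n\,(\sqrt2+t)\Big\}\le e^{-t^2/32}.$$

**Proof:** Since $\sum_i y_i=0$, the expected squared norm is
$$\{E\|x_{\sigma(1)}\|^2-E\langle x_{\sigma(1)},x_{\sigma(2)}\rangle\}\sum_i\|y_i\|^2\le2na^2b^2.$$
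Order the indices by decreasing $\|y_i\|$ and reveal $\sigma(1),\sigma(2),\dots$ in turn. Exchanging $\sigma(i)$ with a later value changes the norm by at most $4a\|y_i\|$. This bounds the $i$th martingale difference, and Azuma's inequality gives the result. □

**Lemma 2.** *Assume (A1)–(A4), and let $\Phi$ be as in Theorem 1. For $0<\eta<1$, let $\Phi_\eta,\Psi_\eta$ be finitely valued measurable maps within uniform distance $\eta$ of $\Phi,\Psi$. There is a constant $K$, independent of $\eta$, such that with probability tending to one, for all $m$-tuples $\mathbf k$ of features,*
$$\|\mathbb C_n\{\Phi(\hat U_{\mathbf k}),\Psi(\hat W)\}-\mathbb C_n\{\Phi_\eta(U_{\mathbf k}),\Psi_\eta(W)\}\|\le K\eta\tau_n.$$
*For tuples of inactive features, $\tau_n$ may be replaced by $\epsilon_n$.*

**Proof:** Let $\mathcal E$ be the event that $\|\Phi(\hat U_{i\mathbf k})-\Phi(U_{i\mathbf k})\|\le\eta$ for all $i,\mathbf k$ and that $\mathbb P_n|\hat W-W|\le\eta^2$. The Dvoretzky–Kiefer–Wolfowitz inequality, (A1) and (A4) give $\Pr(\mathcal E)\to1$. The difference to be bounded is
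$$\mathbb C_n\{\Phi(\hat U_{\mathbf k})-\Phi_\eta(U_{\mathbf k}),\Psi(\hat W)\}+\mathbb C_n\{\Phi_\eta(U_{\mathbf k}),\Psi(\hat W)-\Psi_\eta(W)\}.$$

First take the reference law in which $L_n$ is replaced by $1$. Permuting the rows of the covariate matrix preserves this law and the event $\mathcal E$. On $\mathcal E$, Lemma 1 applies to the two terms with $(a,b)=(2\eta,1)$ and $(\sup\|\Phi\|+1,2\eta)$. Take $t=M\sqrt n\,\tau_n$. For a suitable $K=K(M)$, the reference probability that $\mathcal E$ holds and the bound fails is at most $2p^m\exp(-M^2n\tau_n^2/32)$.

The likelihood ratio of the true law has second moment $(1+\|L_n-1\|^2)^n=\exp\{O(n\tau_n^2)\}$. Also $\log p=O(n\tau_n^2)$ and $n\tau_n^2\to\infty$. By Cauchy–Schwarz, the true probability of failure tends to zero for a large fixed $M$.

Inactive features are independent of the outcomes under the true law. For them no change of measure is needed, and we take $t=M\sqrt n\,\epsilon_n$. □

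**Lemma 3.** *Assume (A1)–(A3). Let $f(u_J,v_1,\dots,v_j,o)$ be fixed and bounded, with $E_0f=0$. Uniformly over $j$-tuples $\mathbf k$ of inactive features from distinct blocks,*
$$\tau_n^{-1}\mathbb P_nf(U_J,U_{\mathbf k},O)\le E_0\Big(f\sum_{k\in J}h_k\Big)+\theta^{-1}\sqrt j\,\|f\|+o_P(1).\tag{A.2}$$
*If $f(u,o)$ is fixed and bounded with $\int f(u,o)\,du=0$, then*
$$\max_{k\notin\mathcal A}\epsilon_n^{-1}\mathbb P_nf(U_k,O)\le\|f\|+o_P(1).\tag{A.3}$$

**Proof:** In (A.2) the summands have mean $\tau_nE_0(f\sum_{k\in J}h_k)+o(\tau_n)$ and variance $\|f\|^2+o(1)$. By Bernstein's inequality, their average exceeds its mean by $x\tau_n$ with probability at most $\exp[-n\tau_n^2x^2/\{2\|f\|^2+o(1)\}]$. There are at most $p^j=\exp(jn\epsilon_n^2/2)$ tuples, so a union bound proves (A.2). In (A.3) the mean is exactly zero, and the same argument applies at scale $\epsilon_n$. □

**Lemma 4.** *If $H\ne0$, then $0<R(H,m+1)<R(H,m)$. The sequence $m^2a_m$ is strictly increasing, so $b_m>m$. Moreover $b_m/m\to2$, and $b_1$ has the value in Theorem 4.*

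**Proof:** We use two results of Edelmann et al. (2020). A real variable with distribution function $G$ has squared distance standard deviation
$$8\iint_{x<y}G(x)^2\{1-G(y)\}^2\,dx\,dy.\tag{A.4}$$
If it has a log-concave density, adding an independent variable cannot decrease (A.4). Hence $v_{m+1}\ge v_m$. The Fourier multiplier of $\mathsf M$ has modulus strictly between $0$ and $1$ almost everywhere, and the first assertion follows.

*Step 1: $v_{m+1}\le(1+1/m)v_m$.* Let $Q_0,Q_1$ be the tail functions, on $[0,1/2]$, of $\Sigma_{m+1}/(m+1)-1/2$ and $\Sigma_m/m-1/2$. Means of independent copies of a symmetric log-concave variable become more peaked as their number grows (Proschan, 1965), so $Q_0\le Q_1$.

For a symmetric law with tail $Q$, expression (A.4) is
$$D(Q)=8\Big(\int Q^2\Big)^2+16\iint_{0<x<y}\{1-Q(x)\}^2Q(y)^2\,dx\,dy.$$
Along the path $Q=Q_0^{1-t}Q_1^t$, we have $\partial_tQ\ge0$ and
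$$\frac{dD}{dt}=32\int\partial_tQ(y)\Big[Q(y)\int Q^2+Q(y)\int_0^y(1-Q)^2-\{1-Q(y)\}\int_y^{1/2}Q^2\Big]dy.$$
Each $Q$ is log-concave with $Q(0)=1/2$, so $Q(x+y)\le2Q(x)Q(y)$. The last term in the bracket is therefore at most $4\{1-Q(y)\}Q(y)^2\int Q^2\le Q(y)\int Q^2$. Thus $D(Q_0)\le D(Q_1)$, as claimed.

*Step 2: $c_m=\|\mathsf M^{m-1}N\|^2$ satisfies $c_m<(1+1/m)c_{m+1}$.* The moving average of $\sin(\pi s)I(0\le s\le1)$ is $(1-\cos\pi s)/\pi$ on $[0,2]$. Hence $c_2/c_1=6/\pi^2>1/2$.

For $m\ge2$, Plancherel's identity shows that $c_m$ is a fixed multiple of $\int_0^\infty g\,y^{m-1}dx$, where
$$y(x)=\frac{\sin^2x}{x^2},\qquad g(x)=\frac{\cos^2x}{(1-4x^2/\pi^2)^2}.$$
With $r=m/(m+1)$, the function $y-r$ changes sign once, at some $x_0<\pi/2$. The product formula for the cosine shows that $g$ decreases on $[0,3\pi/2]$. Beyond that interval, $g\le1/64<\pi^2/16=g(\pi/2)$. Writing $I_m=\int_0^\infty y^m\,dx$, we obtain
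$$\int_0^\infty g\,y^{m-1}(y-r)\,dx>g(x_0)(I_m-rI_{m-1}).$$
For $m=2$ the right side is zero, since $I_1=\pi/2$ and $I_2=\pi/3$. Bartha et al. (2021) prove that $\sqrt k\int_0^\infty(\sin x/x)^kdx$, which is proportional to the volume of the central diagonal section of the $k$-cube, increases for $k\ge3$. For $m\ge3$ this gives $I_m/I_{m-1}\ge\sqrt{(m-1)/m}>r$.

Since $a_m=c_m/v_m$, the two steps yield $a_m/a_{m+1}<(1+1/m)^2$.

*Step 3: values.* Formula (A.4) gives $v_1^2=2/45$ and $v_2^2=11/150$. Hence $a_1/a_2=(\pi^2/6)(33/20)^{1/2}$.

Laplace's method, with $1-y\sim x^2/3$ at zero, gives $(c_m-c_{m+1})/c_m\sim1/(2m)$. The standardized distribution function of $\Sigma_m$ has an Edgeworth expansion to order $1/m$, with no term of order $m^{-1/2}$ and with remainder $o(1/m)(1+|x|)^{-4}$ uniformly in $x$ (Petrov, 1975, Chapter VI). Inserting it in (A.4) gives $v_m^2=\alpha m+\alpha'+o(1)$ with $\alpha>0$. Therefore $a_m/a_{m+1}=1+1/m+o(1/m)$, and $b_m/m\to2$. □

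**Lemma 5.** *The sequence $e_m$ is positive and strictly decreasing, and $me_m$ is strictly increasing, so $d_m>m$. Moreover $d_m/m\to2$.*

**Proof:** Let $\Delta_l=|U_l-U_l'|$, which has density $2(1-\delta)$. Put
$$x_l=\Delta_l^2,\qquad y_l=\Delta_l\sin(\pi\Delta_l)/\pi,\qquad B_m=x_1+\dots+x_m.$$
Then $Ex_1=1/6$, $Ex_1^2=1/15$ and $Ey_1=8/\pi^4$. Since
$$\int_0^{1-\delta}\phi(u)\phi(u+\delta)\,du=\frac{d}{d\delta}\,\frac{(1-\delta)\sin\pi\delta}{\pi},$$
integration by parts gives $e_m=E(y_1B_m^{-1/2})$. This is positive and strictly decreasing in $m$.

Set $\lambda=E(x_1B_{m+1}^{-1/2})$. By symmetry and Jensen's inequality, $\lambda\le\{6(m+1)\}^{-1/2}$. Both $y_1/x_1$ and $E(B_{m+1}^{-1/2}\mid x_1)$ decrease in $x_1$. Chebyshev's association inequality under the $x_1$-biased law gives
$$e_{m+1}\ge(48/\pi^4)\lambda>0.49\lambda.$$

The product formula for the sine gives $y_l\le x_l(1-x_l)$, so $\sum_{l\le m}y_l\le B_m(1-B_m/m)$. Also $B_m^{-1/2}-B_{m+1}^{-1/2}\le x_{m+1}/(2B_mB_{m+1}^{1/2})$. By symmetry,
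$$m(e_m-e_{m+1})\le\tfrac12\lambda-\tfrac12E(x_1x_{m+1}B_{m+1}^{-1/2}).$$
Under the $x_1x_{m+1}$-biased law, $B_{m+1}$ has mean $(m+3.8)/6$. By Jensen's inequality, the last expectation is at least $\frac16\{6(m+3.8)\}^{-1/2}\ge\lambda/10$. Hence $m(e_m-e_{m+1})\le0.45\lambda<e_{m+1}$.

Finally, $B_m/m\to1/6$. The moments $E(B_m/m)^{-2}$ are finite for $m\ge5$ and nonincreasing by Jensen's inequality, which supplies uniform integrability. It follows that $m^{1/2}e_m\to\sqrt6\,Ey_1$ and $m^{3/2}(e_m-e_{m+1})\to\frac12\sqrt6\,Ey_1$. □

**Proof of Theorem 1:**

*Step 1: single inactive features.* Take $\Phi(u)=I(u\le\cdot)$ and put
$$D_k=\epsilon_n^{-1}\mathbb C_n\{\Phi(\hat U_k),\Psi(\hat W)\},\qquad\xi_k=\epsilon_n^{-1}\mathbb P_n\{\phi(U_k)\psi(W)\}.$$
All rank vectors have the same distance variance, so the features are sorted by $\|D_k\|$.

The compact operator $\mathsf Tz=E_0(z\,\Phi^0\otimes\Psi^0)$ is a tensor product of two operators, each with a simple largest singular value. Its largest singular value is therefore $\|N\|$, with singular vector $\phi\psi$, and the next is some $\varsigma<\|N\|$.

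Fix $\eta$. Let $\mathcal V$ be the finite-dimensional space spanned by $\phi\psi$ and the coordinates of $\Phi_\eta^0\otimes\Psi_\eta^0$. Let $z_k\in\mathcal V$ represent the functional $f\mapsto\epsilon_n^{-1}\mathbb P_nf(U_k,O)$, so that $\langle z_k,\phi\psi\rangle=\xi_k$. Applying (A.3) to finite nets of the unit sphere of $\mathcal V$ gives $\max_k\|z_k\|\le1+o_P(1)$.

By (A.3) again, $\mathbb P_n\Phi_\eta^0\otimes\mathbb P_n\Psi_\eta^0=o_P(\epsilon_n)$ uniformly in $k$. Lemma 2 now yields $\max_k\|D_k-\mathsf Tz_k\|\le K'\eta+o_P(1)$, with $K'$ independent of $\eta$. Since $\eta$ is arbitrary, uniformly over inactive $k$,
$$\xi_k^2\le1+o_P(1),\qquad \|N\|^2\xi_k^2-o_P(1)\le\|D_k\|^2\le\|N\|^2\xi_k^2+\varsigma^2(1-\xi_k^2)+o_P(1).\tag{A.5}$$

*Step 2: the upper bound is attained.* Choose one feature from each block and condition on the outcomes. The corresponding $\xi_k$ are independent. Each $n\epsilon_n\xi_k$ is a sum of bounded independent centred variables, with total variance $n\{1+o_P(1)\}$.

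Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2) says that such a sum exceeds $x$ standard deviations with probability at least $\exp[-\{1+o(1)\}x^2/2]$, provided $x\to\infty$ and $x=o(\sqrt n)$. Thus $\xi_k>1-\eta$ has conditional probability at least $p^{-(1-\eta)^2-o_P(1)}$. The number of blocks is of order $p$, so the number of such features tends to infinity in probability.

With (A.5), this gives $\|D_{k_l}\|\to\|N\|$ and $|\xi_{k_l}|\to1$ in probability for every fixed $l$. The first assertion of the theorem follows from (A.1).

*Step 3: the signs.* For $k\ne k'$ in one block, $\{\phi(U_k)\pm\phi(U_{k'})\}\psi(W)$ is centred, with variance at most $2+2\rho+o(1)$. There are $O(p)$ such pairs. The proof of Lemma 3 gives $|\xi_k|+|\xi_{k'}|\le\sqrt{2+2\rho}+o_P(1)$ uniformly. As $\sqrt{2+2\rho}<2$, the features $k_1,\dots,k_j$ lie in distinct blocks with probability tending to one.

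Replacing $U$ by $1-U$ throughout a block preserves the joint law and every $\hat\omega_k$, and reverses the signs of the $\xi_k$ in that block. Hence $s_l=\operatorname{sign}\xi_{k_l}$, $l\le j$, are asymptotically independent and fair.

*Step 4: joint behaviour.* Let $f$ be as in Lemma 3, evaluated at the features $k_1,\dots,k_j$. We claim that
$$\tau_n^{-1}\mathbb P_nf=E_0(fz)+o_P(1).\tag{A.6}$$
If $j=0$ or $\theta=\infty$, apply (A.2) to $\pm f$.

Otherwise, fix a sign vector and work on the event that $(s_1,\dots,s_j)$ equals it. The function $g=\sum_ls_l\phi(v_l)\psi$ has $\|g\|^2=j$ and is orthogonal to the $h_k$. By Step 2, $\tau_n^{-1}\mathbb P_ng=j/\theta+o_P(1)$, so $g$ attains the bound (A.2). Applying that bound to $g+tf$ and subtracting gives
$$t\,\tau_n^{-1}\mathbb P_nf\le tE_0\Big(f\sum_{k\in J}h_k\Big)+\theta^{-1}\{\sqrt j\,\|g+tf\|-j\}+o_P(1)=tE_0(fz)+O(t^2)+o_P(1).$$
Letting $t\to0$ from both sides proves (A.6).

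For general $\Phi$, apply (A.6) to the finitely many coordinates of $\Phi_\eta^0\otimes\Psi_\eta^0$. The product of sample means is $o_P(\tau_n)$, by (A.6) for $\Phi^0_\eta$. Use Lemma 2 and let $\eta\to0$. The centring can be dropped because $z$ has mean zero given the covariates and also given $O$. This proves (1). □

**The limiting criteria.** For the sum rule, take $\Phi(u)=I(u_1+\dots+u_m\le\cdot)$ in (1). The expectation on the right equals $\mathsf M^{m-1}H$, where
$$H=\sum_{k\in J}H_k+\theta^{-1}(s_1+\dots+s_j)N.$$
By (A.6) and the uniform convergence of the ranks, the empirical law of the sum converges weakly, in probability, to that of $\Sigma_m$. Its sample distance standard deviation therefore tends to $v_m$. From (A.1),
$$\frac{\widehat{\mathrm{dcov}}(\hat W,\hat W)}{4\tau_n^2}\,\widehat{\mathrm{dcorr}}^2\Big(\sum_{k\in J}\hat U_k+\sum_{l\le j}\hat U_{k_l},\hat W\Big)=R(H,m)+o_P(1).\tag{A.7}$$
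The first factor is the same at every step of the rule.

Taking $m=1$ identifies the order of the list. Under (A5), with probability tending to one, it begins with the active features for which $\theta\|H_k\|>\|N\|$, in nonincreasing order of $\|H_k\|$. These are followed by $k_1,\dots,k_j$, for any fixed $j$.

For the vector rule, suppose that $z=\psi\sum_{l\le m}\beta_l\phi(u_l)$. By (1) and (A.1), the squared criterion divided by $\tau_n^2$ equals
$$-2\gamma\sum_{l,l'}\beta_l\beta_{l'}E\{\phi(U_l)\phi(U'_{l'})|U-U'|\}+o_P(1)=2\gamma e_m\sum_l\beta_l^2+o_P(1).\tag{A.8}$$
The terms with $l\ne l'$ vanish on reflecting coordinate $l$ in both $U$ and $U'$.

**Proof of Theorem 2:** Suppose that $s_l\ne s_{l+1}$ for some $l<j$. Let $m$ features precede $k_l$, with total profile $H$. After $k_l$ and $k_{l+1}$ have been added, the total profile is again $H$.

If $H\ne0$, then $R(H,m+2)<R(H,m)$ by Lemma 4. If $H=0$, the limit at step $m+2$ is zero, whereas the limit at step $1$ is positive. In both cases, (A.7) shows that the probability of keeping $k_{l+1}$ tends to zero. Keeping $j$ inactive features thus requires $s_1=\dots=s_j$, an event of limiting probability $2^{1-j}$.

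Now let $q=0$. After $m$ equal signs, the limit in (A.7) is $m^2a_m$. Another equal sign changes it to $(m+1)^2a_{m+1}$, which is larger by Lemma 4. An opposite sign changes it to $(m-1)^2a_{m+1}$, which is smaller. So $|\hat{\mathcal A}_{\rm sum}|$ is asymptotically the length of the first run of signs.

For the vector rule, the limit in (A.8) is $2\gamma me_m$, which is strictly increasing by Lemma 5. The rule therefore passes any fixed step with probability tending to one. □

**Proof of Theorem 3:** If $\theta<\theta_0$, feature $q$ comes after any fixed number of inactive features. By Theorem 2, it is kept with probability tending to zero. If $\theta>\theta_0$, the list begins $1,\dots,q,k_1$, and (A.7) gives both assertions about $\Pr(\mathcal A\subseteq\hat{\mathcal A}_{\rm sum})$.

In case (ii), $G_q\ne0$. The function $t\mapsto R(G_q+tN,q+1)-R(G_q,q)$ is a strictly convex quadratic, and it is negative at zero by Lemma 4. It has one positive and one negative root, which give $\theta_1$ and $\theta_2$. In the limit, the rule stops at step $q$ when this quadratic is negative at $t=s_1/\theta$, and continues when it is positive. It is negative for neither, one or both values of $s_1$ in the three stated ranges. Since $s_1$ is asymptotically fair, the limits are $0$, $1/2$ and $1$. □

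**Proof of Corollary 1:** Write $H_k=\beta_kH$. If some $\theta\|H_k\|<\|N\|$, argue as in Theorem 3. Otherwise the active features come first, in nonincreasing order of $|\beta_k|$. At the first change of sign, the absolute value of the accumulated coefficient decreases. By Lemma 4 and (A.7), the rule stops no later than that point, with probability tending to one. □

**Proof of Corollary 2:** The number $\hat\gamma$ is the largest eigenvalue of the kernel $\hat F(s\wedge t)-\hat F(s)\hat F(t)$, where $\hat F$ is the empirical distribution function of the scores. By (A3) and (A4), this kernel converges in $L^2$, so $\hat\gamma\to\gamma$ in probability.

By Theorem 1, $\widehat{\mathrm{dcov}}^2(\hat U_k,\hat W)/(4\epsilon_n^2)$ tends to $\theta^2\|H_k\|^2$ for active $k$, and its maximum over inactive $k$ tends to $\|N\|^2$. On this scale, the threshold tends to $\kappa\|N\|^2$. □

**Proof of Theorem 4:** If $\theta<1$, an inactive feature heads the list, so neither sequential rule recovers $\mathcal A$. If $\theta>1$, the active features come first. Their order is immaterial, and both rules pass through them because $m^2a_m$ and $me_m$ increase.

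At the next step, the sum rule compares $(q+s_1/\theta)^2a_{q+1}$ with $q^2a_q$. It stops if $s_1=-1$. If $s_1=1$, it stops when $q\theta>b_q$ and continues when $q\theta<b_q$.

By (A.8), the vector rule compares $(q+\theta^{-2})e_{q+1}$ with $qe_q$. It stops when $q\theta^2>d_q$ and continues when $q\theta^2<d_q$. The last row of the table follows from the proof of Corollary 2, and the properties of the constants are Lemmas 4 and 5.

For the lower bound, the average probability of exact recovery is maximized by choosing the $q$-set with the largest likelihood. Define $\xi_k$ as before, now for all $k$. A Taylor expansion shows that the log-likelihood of a candidate set $J$ is
$$n\tau_n\epsilon_n\sum_{k\in J}\xi_k-\tfrac12n\tau_n^2\{q+o_P(1)\}.$$
This holds uniformly in $J$, by Hoeffding's inequality for the quadratic term and $\log p=o(n)$.

For active $k$, $\xi_k\to\theta<1$ in probability. By Step 2 of the proof of Theorem 1, some inactive feature has $\xi_k>(1+\theta)/2$ with probability tending to one. Exchanging it for an active feature increases the likelihood. The maximum likelihood set is therefore wrong with probability tending to one. □
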